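# The worst case of the moving center strategy for the lion and man problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In David Gale's lion and man problem, Sgall's strategy captures the man within $\lceil m_0^2\rceil$ moves, where $m_0$ is the smaller coordinate of a center determined by the initial position. Casini and Garulli proposed to recompute the center at every move, and expected that an optimal reply of the man would reveal a much better bound. We show that the longest game against their strategy, over all initial positions with a given $m_0$, lasts
$$m_0^2-\tfrac65\,(2m_0^5\ln m_0)^{1/3}+O(m_0^{5/3})$$
moves. This length is attained whenever the players start sufficiently close to each other. Hence updating the center at every move does not change the leading term of Sgall's bound. In contrast, updating it exactly once guarantees capture within $\frac{13}{16}m_0^2+2$ moves.

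## I. Introduction

Gale's lion and man problem [1] is a basic model of discrete-time pursuit. Two players take turns in making moves of length at most one in a quadrant, and the lion tries to land on the man. Sgall [2] showed that the lion succeeds if both of his initial coordinates exceed those of the man. The lion fixes a *center* and stays on the segment joining it to the man. The game then lasts at most $\lceil m_0^2\rceil$ moves, where $m_0$ is the smaller coordinate of the center. This construction has been carried over to polygons [3], to several pursuers [4] and to CAT(0) domains [5].

Casini and Garulli [6] introduced the *Moving Center Lion Strategy* (MCLS), in which the center is recomputed at every move. They bounded the game length by the number of iterations that
$$b\mapsto \frac{b(b-1)}{\sqrt{1+b^2}-1}$$
needs to make $m_0$ negative. An iteration lowers $b^2$ by $1+1/b+O(b^{-2})$, so their bound is $m_0^2-2m_0+O(\ln m_0)$. Their simulated games were much shorter. They left the optimal man strategy against the MCLS as an open problem, and expected its solution to improve the bound significantly. Later papers developed other pursuit rules, based on stepwise optimization, for the quadrant [7], [8] and for convex polygons [9]. To our knowledge, the worst case of the MCLS has remained undetermined.

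In this paper, it is determined up to $O(m_0^{5/3})$. Let
$$F(m)=m^2-\tfrac65\,(2m^5\ln m)^{1/3}.$$
We prove that from every initial position with $m_0\ge2$, the longest game against the MCLS has length between $F(\bar m_0)-O(m_0^{5/3})$ and $F(m_0)+O(m_0^{5/3})$. Here $\bar m_0\in[m_0/2,\,m_0]$ is the value that $m_0$ would take if the lion stood at the midpoint of the two players. The two estimates match when the players start close to each other. Therefore, the bound of [6] can be lowered by $\frac65(2m_0^5\ln m_0)^{1/3}$ moves, and by no more apart from lower order terms. This is a weakness of the MCLS and not a feature of the game, since a lion who updates the center only once saves a constant fraction of the moves.

Two ingredients come from earlier work. Moving orthogonally to the line through the center is the man's reply to the fixed center in [2]. Lemmas 2 and 3 of [6] locate the worst single move of the MCLS: the lion is on an axis and the center is on the diagonal. If the man stays near one axis, however, the center drifts away from the diagonal. The new observation is that he can bring it back cheaply, by running to the other axis. He does so about once every $m^{4/3}(2\ln m)^{2/3}$ moves, where $m$ is the current smaller coordinate of the center.

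Section II fixes the notation, and Section III reduces the game to a walk of the lion alone. The man strategy is constructed in Section IV, and the matching upper bound is proved in Section V. Section VI treats the single update, and Section VII lists what remains open.

## II. Problem formulation

Let $Q$ be the open positive quadrant, $\langle\cdot,\cdot\rangle$ the inner product, and $(s)_+=\max\{s,0\}$. All constants implied by $O(\cdot)$ are absolute, and "large" means larger than an absolute constant.

The man and the lion occupy points $M_t$ and $L_t$ of the closure of $Q$. In each move, first the man and then the lion travel a distance of at most one. The game ends when the lion lands on the man. Both entries of $L_0-M_0$ are assumed positive. We write $d_t=\|L_t-M_t\|$ and $u_t=(L_t-M_t)/d_t$.

**Definition 1.** A *state* is a pair $(L,u)$, with $L=[a,b]'\in Q$, $u=[\cos\theta,\sin\theta]'$ and $0<\theta<\pi/2$. Its *center* is the point $C=[x,y]'=L+ru$ such that $r=\max\{x,y\}$. We set $m=\min\{x,y\}$ and $\Delta=r-m$.

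Let $r_1=a/(1-\cos\theta)$ and $r_2=b/(1-\sin\theta)$. Then $r=\max\{r_1,r_2\}$ and
$$m=\max\left\{b+a\cot\tfrac\theta2,\;\; a+b\cot\left(\tfrac\pi4-\tfrac\theta2\right)\right\}.\tag{1}$$
Indeed, the two terms equal $b+r_1\sin\theta$ and $a+r_2\cos\theta$, and their difference is $(r_1-r_2)(\sin\theta+\cos\theta-1)$. The first is $y=m$ if $r_1\ge r_2$, and the second is $x=m$ otherwise.

Thus $m\ge a+b$. For fixed $u$, both $r$ and $m$ are nondecreasing in $a$ and $b$, and $m$ is homogeneous and subadditive in $L$.

Let $C_t,r_t,m_t$ refer to the state $(L_t,u_t)$, and let $\bar m_0$ be the value of $m$ in the state $(\frac12(L_0+M_0),u_0)$. If $\vartheta_0\in(0,\pi/4]$ is the angle between $u_0$ and the nearest axis, the above properties give
$$\max\{m_0/2,\;m_0-d_0/\vartheta_0\}\le\bar m_0\le m_0.\tag{2}$$

Finally, define $\lambda(m)=(2\ln m/m)^{1/3}$, which is decreasing for $m\ge3$. Integration by parts yields, for $m\ge2$,
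$$\int_1^m 2s\,(1-\lambda(s))\,ds=F(m)+O(m^{5/3}).\tag{3}$$

## III. Center strategies and walks

In both strategies considered here, the lion captures the man if $\|M_{t+1}-L_t\|\le1$. Otherwise, he intersects the unit circle around $L_t$ with the line through $M_{t+1}$ and a center, and goes to the intersection farther from that center. The *Fixed Center Lion Strategy* (FCLS) always uses $C_0$, while the MCLS uses $C_t$. We denote by $N$ the largest number of moves, including the capturing one, in a game against the MCLS from $L_0,M_0$.

The following result is due to Sgall [2]; see also [6, Section III].

**Proposition 1.** *Under the FCLS, until capture, $L_t$ lies strictly between $M_t$ and $C_0$, the entries of $C_0-L_t$ are positive, and $\|L_{t+1}-C_0\|^2\ge\|L_t-C_0\|^2+1$. Capture occurs within $\lceil m_0^2\rceil$ moves.*

**Definition 2.** A *step* from a state $(L,u)$ is the choice of a point $L^+\in Q$ with
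$$\|L^+-L\|=1,\qquad \langle u,L^+-L\rangle\le0.$$
It leads to the state $(L^+,u^+)$, where $\tilde r=\|C-L^+\|$ and $u^+=(C-L^+)/\tilde r$. The step is *tangential* if $\langle u,L^+-L\rangle=0$. A *walk* is a sequence of consecutive steps.

The entries of $u^+$ are indeed positive. If the first entry of $L^+$ were at least $x$, then $\langle u,L^+-C\rangle\ge-y\sin\theta>-r$, contrary to the definition. The second entry is treated in the same way. Notice also that $\tilde r^2\ge r^2+1$, with equality exactly for tangential steps.

**Lemma 1.** *Let the lion play the MCLS.*

*i) Until capture, the states $(L_t,u_t)$ form a walk.*

*ii) If there is a walk of $n$ steps from $(L_0,u_0)$ whose first step ends at distance less than one from $M_0$, then $N>n$.*

*Proof.* Each move of the MCLS is the first move of the FCLS from the current position, so i) follows from Proposition 1.

For ii), describe each step by the signed angle between $L^+-L$ and $-u$, and multiply all these angles by a factor slightly smaller than one. The states depend continuously on the angles, and $Q$ is open. Hence we obtain a walk $(L_t,u_t)_{t\le n}$ with no tangential steps and with $\|L_1-M_0\|<1$.

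Assume inductively that $\|L_{t+1}-M_t\|<1$. The man moves to $M_{t+1}=L_{t+1}-\xi u_{t+1}$, which is a legal move for small $\xi>0$. Since
$$\langle L_{t+1}-L_t,\,L_{t+1}-C_t\rangle=1-r_t\langle u_t,L_{t+1}-L_t\rangle>0,$$
the ray from $C_t$ through $M_{t+1}$ leaves the unit disc around $L_t$ at $L_{t+1}$. Thus the man is not captured, and the lion moves to $L_{t+1}$. If $t+2\le n$, then for small $\xi$
$$\|L_{t+2}-M_{t+1}\|^2=1+2\xi\langle u_{t+1},L_{t+2}-L_{t+1}\rangle+\xi^2<1,$$
which continues the induction. ∎

To describe a step, call *long* the coordinate of $C$ which equals $r$. In case of a tie, the long coordinate of the previous state is kept, and in the first state of a walk it is chosen arbitrarily. Let $\varphi$ be the angle between $u$ and the direction of the long coordinate. Up to a reflection in the diagonal,
$$C=[r,m]',\qquad L=[\,r(1-\cos\varphi),\;m-r\sin\varphi\,]'.\tag{4}$$
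So $\varphi$ is the angular distance of the lion from the point where the circle of radius $r$ around $C$ touches an axis.

A step is a *switch* if it changes the long coordinate. Let $\psi$ be the angle between $u^+$ and the direction of the old long coordinate. Then $\varphi^+=\pi/2-\psi$ at a switch, and $\varphi^+=\psi$ otherwise. Set $\sigma=\Delta$ at a switch and $\sigma=0$ otherwise, and define
$$e=\tilde r-r,\qquad w=\cot\tfrac{\varphi^+}2-1,\qquad \ell=m^2-(m^+)^2-1.$$
We call $\ell$ the *surplus* of the step. A walk along which $m$ goes from $\mu$ to $\nu$ has $\mu^2-\nu^2-\sum\ell$ steps, so the problem is to minimize the total surplus.

**Lemma 2.** *Every step satisfies $r^+<r$, $\frac1{2r+1}\le e\le1$, $|\psi-\varphi|\le\arctan\frac1r$, and*
$$m-m^+=e+(e+\sigma)w,\tag{5}$$
$$\Delta^+-\Delta=e-\sigma-\tfrac12(e+\sigma)w^2,\tag{6}$$
$$\ell=(\tilde r^2-r^2-1)+2(e+\sigma)\left(m^+\cot\tfrac{\varphi^+}2-r^+\right),\tag{7}$$
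$$\ell\ge2m^+(e+\sigma)\cot\varphi^+,\qquad \cot\varphi^+\ge\sqrt{2\Delta^+/m^+}.\tag{8}$$
*Moreover:*

*i) At a switch, $\psi<\pi/4$, $r^+<m$, $\Delta^+\le e$ and $(e+\sigma)w\le\sqrt{2e(e+\sigma)}$.*

*ii) For a tangential step, $|\psi-\varphi|=\arctan\frac1r$, $e\le\frac1{2r}$ and $\ell\le2m(e+\sigma)w$. In particular, $\ell\le w$ if the step is not a switch.*

*Proof.* The vector $C-L^+$ has a component at least $r$ along $u$ and at most one across $u$, with equalities for tangential steps. Together with $\sqrt{r^2+1}\le\tilde r\le r+1$, this gives all the claims on $e$ and $|\psi-\varphi|$.

One has $C^+=C-\delta u^+$, where $\delta=\tilde r-r^+$. In coordinates,
$$r^+=r-\sigma-\delta\cos\varphi^+,\qquad m^+=m+\sigma-\delta\sin\varphi^+.$$
The first equation gives $\delta=(e+\sigma)/(1-\cos\varphi^+)>0$, and hence $r^+<r-\sigma$. Equations (5) and (6) follow from
$$\frac{\sin\varphi^+}{1-\cos\varphi^+}=1+w,\qquad \frac{\cos\varphi^+}{1-\cos\varphi^+}=w+\frac{w^2}2.$$
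At a switch, the old long coordinate decreases more than the other one, so $\psi<\pi/4$. The rest of i) follows from $r^+<r-\sigma$ and from (6), since $\Delta^+\ge0$.

Substituting $C=L^++\tilde ru^+$ and $C^+=L^++r^+u^+$ into $m^2=\|C\|^2-r^2$ and its analogue for $m^+$, one gets
$$\ell=\tilde r^2-r^2-1+2\delta\langle u^+,L^+\rangle.$$
By (4), $\langle u^+,L^+\rangle=m^+\sin\varphi^+-r^+(1-\cos\varphi^+)$, which proves (7).

Finally, $L^+\in Q$ implies $m^+\le r^+\le m^+/\sin\varphi^+$. Therefore the last factor in (7) lies between $m^+\cot\varphi^+$ and $m^+w$, and $\cot^2\varphi^+\ge(r^+/m^+)^2-1\ge2\Delta^+/m^+$. This gives (8) and completes ii). ∎

In particular, $m$ decreases along a walk and every surplus is nonnegative.

## IV. The man strategy

In the coordinates (4), there are two candidate tangential steps.

- The *inward* step adds $[-\sin\varphi,\cos\varphi]'$ to $L$ and has $\psi<\varphi$. It is feasible, that is, it stays in $Q$, if $r\tan(\varphi/2)>1$. This holds whenever $r\varphi\ge2$.
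- The *outward* step adds the opposite vector and has $\psi>\varphi$. It is feasible if $m-r\sin\varphi>\cos\varphi$.

A state is called *fresh* if $\Delta\le1$ and $\varphi>\pi/4$. By Lemma 2, every switch ends in a fresh state.

*Shuttle Strategy.* From a fresh state with $m=\mu$, perform the following cycle and then start again.

- *Waiting.* For $n=\lceil\mu^2\lambda(\mu)^2\rceil$ steps, go outward when this is feasible, and inward otherwise.
- *Crossing.* Go inward until a switch occurs.

During the waiting phase the surplus is small, but it grows with $\Delta$. The crossing resets $\Delta$.

**Lemma 3.** *For large $\mu$, all steps of the cycle are feasible, and the cycle ends in a fresh state with $m\ge\mu/2$. Its total surplus is at most $n\,(\lambda(\mu)+O(\mu^{-1/3}))$.*

*Proof.* Write $\lambda=\lambda(\mu)$. Throughout the cycle, $r\le\mu+1$. Hence every step has $|\psi-\varphi|\ge\alpha$, where $\alpha=\arctan\frac1{\mu+1}$.

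*Waiting.* We show by induction that $\varphi>\pi/4$ and that no switch occurs. As long as this holds, $\ell\le w<\sqrt2$. So after $j\le n$ steps one has $m^2\ge\mu^2-3n$, that is, $m=\mu(1-O(\lambda^2))$. By (6), each step increases $\Delta$ by at most $1/(2m)$. Since $\mu\lambda^4\to0$, it follows that
$$\Delta\le\frac j{2\mu}+2.\tag{9}$$

An outward step has $\psi>\pi/4$, so it is not a switch and the claim persists. Suppose instead that the outward step is infeasible, and let $\omega=\pi/2-\varphi$. Then $r(1-\cos\omega)\le\Delta+1$, and (9) gives
$$\omega\le\frac{\sqrt j}\mu+O(\mu^{-1/2}).\tag{10}$$
The inward step is then feasible, and it changes the angle by $O(1/\mu)$. So again $\psi>\pi/4$, and the induction is complete.

At most $O(\mu)$ steps precede the first inward one, and their total surplus is $O(\mu)$. From then on, (10) holds in every state, because outward steps decrease $\omega$. Since $w=\omega^++O((\omega^+)^2)$ and $\lambda^2=O(\mu^{-1/2})$, the surplus of the phase is at most
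$$O(\mu)+\sum_{j=1}^n\left(\frac{\sqrt j}\mu+O(\mu^{-1/2})\right)=\tfrac23\,\mu^2\lambda^3+O(\mu).\tag{11}$$

*Crossing.* Suppose that no switch has occurred so far, and that $m\ge\mu/2$ has held throughout. The phase has then lasted $O(\mu)$ steps, so $\Delta=O(\mu\lambda^2)=O(\mu^{1/2})$ by (6) and (9).

If the next step is not a switch, (6) gives $ew^2/2\le\Delta+e$, and hence $w=O(\mu^{3/4})$. By (5), $m$ drops by $O(\mu^{-1/4})$ in such a step, and by $O(\mu^{3/4})$ in all of them. So $m\ge\mu/2$ persists. Also $\varphi^+\ge1/(1+w)>2/r^+$, so the following inward step is feasible. As $\varphi$ decreases by at least $\alpha$ each time, a switch eventually occurs.

We split the steps of the phase into three groups.

a) Steps before the switch with $\psi\ge\mu^{-1/3}$. They have $\ell\le w\le2/\psi$, and their angles $\psi$ are at least $\alpha$ apart. Their total surplus is at most
$$2\mu^{1/3}+\frac2\alpha\ln\left(\frac\pi2\mu^{1/3}\right)=\tfrac23\,\mu\ln\mu+O(\mu)=\tfrac13\,\mu^2\lambda^3+O(\mu).$$

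b) Steps before the switch with $\psi<\mu^{-1/3}$. They have $w\ge\mu^{1/3}$, so (6) gives $\Delta-\Delta^+\ge ew\mu^{1/3}/4$. Hence $\ell\le2\mu ew\le8\mu^{2/3}(\Delta-\Delta^+)$. These steps are consecutive, so their total surplus is $O(\mu^{5/3}\lambda^2)=O(n\mu^{-1/3})$.

c) The switch. It has $\ell\le2\mu\sqrt{2e(e+\sigma)}=O(\mu)$.

Adding (11), the surplus of the cycle is at most $\mu^2\lambda^3+O(n\mu^{-1/3})\le n(\lambda+O(\mu^{-1/3}))$. The cycle has $n+O(\mu)$ steps, so it lowers $m^2$ by $O(n)=o(\mu^2)$, and the final value of $m$ is at least $\mu/2$. ∎

The next lemma shows that a fresh state can be reached cheaply, however far the center is from the diagonal.

**Lemma 4.** *From any state with $m=\mu$ large, there is a walk to a fresh state with $m\ge\mu-O(\sqrt\mu)$.*

*Proof.* Use the coordinates (4), with $L=[a,b]'$. Go inward as long as $r\varphi>\sqrt\mu$ and no switch has occurred. These steps are feasible, and they have $\psi\ge\varphi/2$.

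A step which is not a switch lowers $m$ by $e\cot(\psi/2)\le1/(r\psi)\le2/\sqrt\mu$. It also increases $b-a$ by at least one. Since $|b-a|\le m\le\mu$, there are at most $2\mu$ such steps, and together they lower $m$ by at most $4\sqrt\mu$. A switch lowers $m$ by at most $e+\sqrt{2e(e+\sigma)}=O(1)$, because $e\le1/(2r)$ and $\sigma\le r$. So, if a switch occurs, we are done.

Otherwise we reach a state with $r\varphi\le\sqrt\mu$ and $r\ge m\ge\mu-4\sqrt\mu$. There, $a\le r\varphi^2/2<1$ and $b\ge\mu-5\sqrt\mu$. For $0<\xi<a$, the point
$$L^+=\left[\,\xi,\;b-\sqrt{1-(a-\xi)^2}\,\right]'$$
defines a step, since both coordinates decrease. As $\xi\to0$, the vector $u^+$ tends to a vector with positive entries. Thus $r_1^+\to0$, while $r_2^+\ge b-1$. For small $\xi$ the step is therefore a switch, and $m^+\ge b-1$. ∎

**Theorem 1.** *For every initial position with $m_0\ge2$,*
$$N\ge F(\bar m_0)-O(m_0^{5/3}).$$

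*Proof.* By (2), we may assume that $\bar m_0$ is large.

*Approach.* While $d_t>2$, the man moves one unit straight toward the lion. The lion moves one unit toward him, so the direction $u$ and the midpoint do not change. If the distance becomes exactly two, the man advances by slightly less than one. In this way he reaches a position $L,M$ with distance $d<2$, whose midpoint $P=[a,b]'$ defines a state $(P,u)$ with parameters $\bar r$ and $\bar m\ge\bar m_0-1$. By symmetry, let $\bar r=a/(1-\cos\theta)$ and $\bar m=b+a\cot(\theta/2)$. The center of $(L,u)$ is $P+Ru$, with $R\ge\bar r$.

*First step.* The unit circles around $L$ and $M$ meet at the two points $P+\tau[\sin\theta,-\cos\theta]'$, where $\tau=\pm\sqrt{1-d^2/4}$. Since $3<\bar m\le b+2a/\sin\theta$, either $a>\sin\theta$ or $b>1$. Hence one of the two points lies in $Q$. It defines a step from $(L,u)$, with $\theta^+=\theta+\arctan(\tau/R)$.

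If $\tau<0$, then (1) gives
$$m^+\ge b+(a-|\tau|\sin\theta)\cot\tfrac\theta2\ge\bar m-2.$$
If $\tau>0$, then (1) and the convexity of $\cot(\theta/2)$ give
$$m^+\ge b-1+a\cot\tfrac\theta2-\bar r\,(\theta^+-\theta)\ge\bar m-2.$$
Sliding the point slightly along the unit circle around $L$, we obtain a step with $\|L^+-M\|<1$ and $m^+\ge\bar m-3$. By Lemma 1, it is now enough to continue it to a long walk.

*Shuttling.* Lemma 4 leads to a fresh state with $m=\mu_0$, where $\bar m_0-O(\sqrt{m_0})\le\mu_0\le m_0$. Repeat the cycle as long as $m$ is large enough for Lemma 3. A cycle which takes $m$ from $\mu$ to $\nu$ has $n\le\mu^2-\nu^2$. Since $\lambda$ is decreasing, its surplus is at most
$$\int_\nu^\mu2s\left(\lambda(s)+O(s^{-1/3})\right)ds.$$
Summing over the cycles and using (3), the walk has at least $F(\mu_0)-O(\mu_0^{5/3})$ steps. Finally, $F(\mu_0)\ge F(\bar m_0)-O(m_0^{3/2})$. ∎

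## V. A matching upper bound

We now show that no walk has a substantially smaller surplus rate than the shuttle. A potential function measures what the man can still gain from a small value of $\Delta$. The proof shows that recharging this potential costs at least as much as it returns.

**Lemma 5.** *Let $\mu$ be large, $\lambda=\lambda(\mu)$ and $\varepsilon=(\ln\mu)^{-1/3}$. Consider a walk of $n$ steps whose states all satisfy $(1-\varepsilon)\mu\le m\le\mu$. Its total surplus is at least $(1-3\varepsilon)\lambda n-O(\mu\ln\mu)$.*

*Proof.* Since $r$ decreases, the steps with $r^+>(1+\varepsilon)\mu$ come first. They are not switches. They satisfy $\sin\psi<m/\tilde r<1/(1+\varepsilon)$, so $\cos\psi\ge\sqrt\varepsilon$. Since $e\ge1/(2\tilde r)$, equation (5) gives
$$m-m^+=e\,\frac{1+\cos\psi}{\sin\psi}\ge\frac{1+\sqrt\varepsilon}{2m},$$
and hence $\ell\ge\sqrt\varepsilon-O(\mu^{-2})\ge\lambda$. Discarding these steps and the next one, we may assume that $r\le(1+\varepsilon)\mu$ in all states. Then $2\mu e\ge1-\varepsilon$ for all steps.

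Define
$$\Phi(\Delta)=2(1-2\varepsilon)\mu\int_\Delta^\infty\left(\lambda-\sqrt{2s/\mu}\right)_+ds.$$
This function is convex, and
$$0\le\Phi\le\Phi(0)=\tfrac13(1-2\varepsilon)\mu^2\lambda^3=\tfrac23(1-2\varepsilon)\,\mu\ln\mu.$$
Let $\eta=2\lambda/\varepsilon$, and call a step *deep* if $\psi<\eta$.

*Steps which are not deep.* We claim that they satisfy
$$\ell\ge(1-3\varepsilon)\lambda+\Phi(\Delta^+)-\Phi(\Delta).\tag{12}$$
Let $\beta=\cot\varphi^+$ and $q=(\lambda-\sqrt{2\Delta^+/\mu})_+$. Then $q\le\lambda$, and $\beta+q\ge\lambda$ by (8). Without a switch, $\sigma=0$ and $\beta=\cot\psi\le1/\eta$. At a switch, $\beta=\tan\psi\in[\eta,1]$. In both cases,
$$2q\beta\le\varepsilon,\qquad\sigma(\beta-q)\ge0.$$
Also $w=\beta+(1-\sin\varphi^+)/\sin\varphi^+\le2\beta$. Convexity and (6) therefore give
$$\begin{aligned}\Phi(\Delta)-\Phi(\Delta^+)&\ge2(1-2\varepsilon)\mu q\,(\Delta^+-\Delta)\\&\ge2\mu\left[(1-2\varepsilon)q(e-\sigma)-\varepsilon(e+\sigma)\beta\right].\end{aligned}$$
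By (8), $\ell\ge2(1-\varepsilon)\mu(e+\sigma)\beta$. Adding the two estimates,
$$\begin{aligned}\ell+\Phi(\Delta)-\Phi(\Delta^+)&\ge2\mu(1-2\varepsilon)\left[e(\beta+q)+\sigma(\beta-q)\right]\\&\ge(1-2\varepsilon)(1-\varepsilon)\lambda,\end{aligned}$$
which proves (12).

*Deep steps.* Call a state *low* if $\varphi<\varepsilon^2$. A step which ends in a low state is not a switch. By (7) and $e\ge1/(2r+1)$, it satisfies
$$\ell\ge\frac{2\mu\,(1-\varepsilon-O(\varepsilon^2))}{r\varphi^+}\ge\lambda+\frac A{r\varphi^+},\qquad A=2\left(1-\tfrac32\varepsilon\right)\mu.$$
Since $\varphi-\varphi^+\le1/r$, this implies
$$\ell\ge\lambda+A\left(\ln\frac\varphi{\varphi^+}\right)_+.\tag{13}$$

An *excursion* is a maximal run of consecutive low states, together with all steps which start or end in them. Distinct excursions have no step in common. A deep step starts from a state with $\varphi<\eta+1/r<2\eta<\varepsilon^2$, so it belongs to an excursion.

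Consider an excursion of $k$ steps which contains a deep step, but not the first state of the walk. Its first step starts at $\varphi\ge\varepsilon^2$, and it reaches a state with $\varphi<2\eta$. All its steps, except possibly the last, satisfy (13). Its total surplus is therefore at least
$$(k-1)\lambda+A\ln\frac{\varepsilon^2}{2\eta}=(k-1)\lambda+\tfrac23\left(1-\tfrac32\varepsilon\right)\mu\ln\mu-O(\mu\ln\ln\mu).$$
Since $\varepsilon\ln\mu=(\ln\mu)^{2/3}$ dominates $\ln\ln\mu$, this is at least $k\lambda+\Phi(0)$. Hence the sum of the inequalities (12) over the steps of the excursion is valid. For an excursion containing the first state, (13) shows that this sum fails by at most $\lambda+\Phi(0)$.

Summing over the whole walk, the potential telescopes. The total surplus is at least $(1-3\varepsilon)\lambda n-2\Phi(0)-O(1)$. ∎

**Theorem 2.** *For every initial position with $m_0\ge2$,*
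$$N\le F(m_0)+O(m_0^{5/3}).$$

*Proof.* By Lemma 1, it suffices to bound the length of a walk. Set $\mu_0=m_0$ and $\mu_{i+1}=(1-\varepsilon_i)\mu_i$, with $\varepsilon_i=(\ln\mu_i)^{-1/3}$, as long as $\mu_i$ is large enough for Lemma 5. Below the last level the walk has $O(1)$ steps, because $\ell\ge0$.

Let $n_i$ be the number of steps whose two states both have $\mu_{i+1}<m\le\mu_i$. These steps are consecutive, so Lemma 5 gives
$$n_i\left(1+(1-3\varepsilon_i)\lambda(\mu_i)\right)\le\mu_i^2-\mu_{i+1}^2+O(\mu_i\ln\mu_i).$$
The quantities $\varepsilon_i\lambda(\mu_i)$, $\lambda(\mu_i)^2$ and $\mu_i\ln\mu_i/(\mu_i^2-\mu_{i+1}^2)$ are all $O(\mu_i^{-1/3})$. Moreover, $\lambda(s)=\lambda(\mu_i)(1+O(\varepsilon_i))$ on $[\mu_{i+1},\mu_i]$. Therefore
$$n_i+1\le\int_{\mu_{i+1}}^{\mu_i}2s\left(1-\lambda(s)+O(s^{-1/3})\right)ds,$$
where the extra unit accounts for the step which crosses the level $\mu_{i+1}$. Summing over $i$ and applying (3) gives the result. ∎

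Combining the two theorems with (2), we obtain the worst case of the MCLS.

**Corollary 1.** *Let $m_0\ge2$. If $d_0\le\vartheta_0\,m_0^{2/3}$, then*
$$N=m_0^2-\tfrac65\,(2m_0^5\ln m_0)^{1/3}+O(m_0^{5/3}).$$
*The same formula holds for the maximum of $N$ over all initial positions with the given $m_0$. From every initial position, $N\ge(\frac14-o(1))\,m_0^2$ as $m_0\to\infty$.*

*Proof.* Under the assumption on $d_0$, (2) gives $F(m_0)-F(\bar m_0)\le m_0^2-\bar m_0^2\le2m_0^{5/3}$. Every value of $m_0$ occurs for some position satisfying this assumption. The last claim follows from $\bar m_0\ge m_0/2$. ∎

## VI. Updating the center once

The shuttle exploits the fact that the lion keeps updating the center while the man crosses from one axis to the other. A more patient lion does better. The following proof adapts the computation in [6, Lemma 2] to a long advance of the lion.

**Theorem 3.** *Let the lion play the FCLS for $T=\lceil9m_0^2/16\rceil$ moves, and then play the FCLS with center $C_T$. From every initial position, he captures the man within $T+\lceil m_0^2/4\rceil<\frac{13}{16}m_0^2+2$ moves.*

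*Proof.* Suppose that the man survives $T$ moves. By Proposition 1, it suffices to show that $m_T\le m_0/2$. By symmetry, let $C_0=[r,m_0]'$. Then $L_T=C_0-\tilde r[\cos\psi,\sin\psi]'\in Q$, with $\tilde r^2\ge r^2+9m_0^2/16$, and (1) becomes
$$m_T=\max\left\{m_0-(\tilde r-r)\frac{1+\cos\psi}{\sin\psi},\;\;r-(\tilde r-m_0)\frac{1+\sin\psi}{\cos\psi}\right\}.$$
These relations are homogeneous, so we may rescale them to $m_0=4$. Then $r\ge4$ and $\tilde r\ge\rho$, where $\rho=\sqrt{r^2+9}$. Also $\sin\psi<4/\rho$ and $\cos\psi<r/\rho$.

Since $\sqrt{r^2-7}\ge r-1$ and $\rho+r\ge9$,
$$\frac{1+\cos\psi}{\sin\psi}\ge\frac{\rho+r-1}4\ge\tfrac29(\rho+r).$$
Hence the first term is at most $4-\frac29(\rho^2-r^2)=2$. Since $\rho\le r+1$, the second term is at most
$$r-\frac{(\rho-4)(\rho+3)}r=\frac{\rho+3}r\le2.\qquad∎$$

By Corollary 1, when $m_0$ is large and the players start close to each other, a single update guarantees a strictly shorter game than an update at every move.

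## VII. Conclusions

The worst-case game length of the Moving Center Lion Strategy has been determined up to $O(m_0^{5/3})$, together with a man strategy that attains it to this accuracy. The bound of Casini and Garulli turns out to be asymptotically tight. The true relative saving over Sgall's bound is asymptotic to $\frac65(2\ln m_0/m_0)^{1/3}$. This tends to zero slowly, and the estimates give no information for small $m_0$.

When the initial distance is comparable to $m_0$, Theorems 1 and 2 determine the game length only within a factor of at most $4+o(1)$, and the best way for the man to approach the lion remains open. The constant $13/16$ in Theorem 3 is not claimed to be optimal, and it would be interesting to find the best schedule for updating the center.
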